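# Viscosity approximation with delayed data for the multiple-set split equality common fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the viscosity algorithm of Wang and Fang when each of its two blocks uses outdated data from the other. The mappings are demicontractive and satisfy the usual demiclosedness condition. For bounded delays under which every transmitted value is used exactly once, we prove strong convergence for all constant step sizes below a critical value. For periodic delays, this value is the exact worst-case threshold over problems with given operator norms. In particular, if the weight of the identity is at least $(1+2\tau)/3$, where $\tau$ is the demicontractivity constant, every constant step size allowed by Wang and Fang remains valid for constant delays of any length. This weight cannot be lowered when the two operator norms differ. If a periodic delay pattern loses or repeats data, no constant step size works for all problems.

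**Keywords:** Split equality problem, demicontractive mapping, delay, sharp step size, strong convergence.

**2020 MSC:** 47H09, 47H10, 47J25, 65J15.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set whose image under a linear operator belongs to a second such set. Moudafi and Al-Shemas [14] considered a symmetric version with fixed point constraints. For finite families of mappings, it becomes the multiple-set split equality common fixed-point problem (MSECFP):

$$\text{find } x^*\in\bigcap_{i=1}^pF(U_i),\quad y^*\in\bigcap_{j=1}^qF(T_j)\quad\text{with } Ax^*=By^*. \tag{1.1}$$

Here $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$, while $A:H_1\to H_3$ and $B:H_2\to H_3$ are nonzero bounded linear operators. We write $\Gamma$ for the solution set, and put $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$.

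In 2017, extending a result of Zhao and Wang [20], Wang and Fang [17] studied the iteration

$$\begin{cases}
u_k=x_k-\gamma_kA^*(Ax_k-By_k),\\
x_{k+1}=t_kf_1(x_k)+(1-t_k)\big(\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k\big),\\
v_k=y_k-\gamma_kB^*(By_k-Ax_k),\\
y_{k+1}=t_kf_2(y_k)+(1-t_k)\big(\beta_k^0v_k+\sum_{j=1}^q\beta_k^jT_jv_k\big)
\end{cases} \tag{1.2}$$

for $\tau$-demicontractive $U_i$ and $\mu$-demicontractive $T_j$, with $I-U_i$ and $I-T_j$ demiclosed at the origin and $\Gamma\ne\emptyset$. Their Theorem 3.3 gives strong convergence if $f_1,f_2$ are contractions with constants below $1/\sqrt2$, $t_k\to0$, $\sum t_k=\infty$, the weights of the mappings have positive lower limits, and

$$\liminf_k\alpha_k^0>\tau,\qquad \liminf_k\beta_k^0>\mu,\qquad \gamma_k\in\Big(\varepsilon,\frac2{\lambda_A+\lambda_B}-\varepsilon\Big). \tag{1.3}$$

Later work includes infinite families of multivalued mappings with step sizes that need no operator norms [2], and wider relaxation ranges for compositions of demicontractions [4]. There is also the alternating method of Moudafi [13], whose second block uses $Ax_{k+1}$. It converges weakly for firmly quasi-nonexpansive mappings with step sizes below $1/\max\{\lambda_A,\lambda_B\}$.

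All these methods use current data. The two blocks of (1.2), however, interact only by exchanging $Ax_k$ and $By_k$. When they run on different processors, these values arrive late.

For nonexpansive mappings, the asynchronous methods of [9, 15] converge weakly with step sizes that shrink as the delay bound grows. Delay-independent parameters are known in other settings:

- contractions in a maximum norm [3];
- paracontractions on a common finite-dimensional space [8];
- projective splitting for monotone operators with a coordinating projection step [7];
- synchronization of passive systems in continuous time [6].

These results do not cover (1.2) with delayed data.

We therefore replace $By_k$ in the first block by $By_{k-d_k}$, and $Ax_k$ in the second by $Ax_{k-d'_k}$. To each bounded delay pattern we attach a critical step size $\gamma_c$. Constant steps below $\gamma_c$ give strong convergence to the same point as in [17] (Theorem 3.3, which contains [17, Theorem 3.3]). For periodic patterns, every step above $\gamma_c$ fails on some problem (Theorem 3.5). Theorem 3.4 then gives the following picture.

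- For constant delays, the best delay-independent bound has a closed form. It equals $2/(\lambda_A+\lambda_B)$ if $\alpha_k^0\ge(1+2\tau)/3$ and $\beta_k^0\ge(1+2\mu)/3$.
- If values may be reordered, but each is used exactly once, the best bound is $1/\max\{\lambda_A,\lambda_B\}$.
- If a periodic pattern loses or repeats values, no constant step size is safe.

Several tools come from control theory. The cancellation of transmitted energy is the passivity argument used in [6]. Our Lyapunov function is an available storage in the sense of Willems [18], and we test quadratic inequalities in the frequency domain as in [12]. The idea of turning a violated inequality into a destabilizing perturbation appears in [16].

## 2. Preliminaries

We write $F(T)$ for the fixed point set of $T$, and $\rightharpoonup$ for weak convergence. The space $H=H_1\times H_2$ carries the product inner product. For a sequence $(a_k)$, put $\Delta a_k=a_{k+1}-a_k$. The letter $C$ denotes positive constants independent of $k$.

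**Definition 2.1.** Let $\tau<1$. A self-mapping $T$ of a Hilbert space with $F(T)\neq\emptyset$ is *$\tau$-demicontractive* if

$$\|Tx-x^*\|^2\le\|x-x^*\|^2+\tau\|x-Tx\|^2$$

for all $x$ and all $x^*\in F(T)$. Equivalently,

$$(1-\tau)\|x-Tx\|^2\le2\langle x-Tx,x-x^*\rangle. \tag{2.1}$$

The values $\tau=0$ and $\tau=-1$ give the quasi-nonexpansive and the firmly quasi-nonexpansive mappings. We call $I-T$ *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.2** ([11, Proposition 2.1]). *A demicontractive mapping has a closed convex fixed point set.*

The next estimate is standard; compare [4, Theorem 3.3].

**Lemma 2.3.** *Let $U_1,\dots,U_p$ be $\tau$-demicontractive with a common fixed point $x^*$, and let $\nu>0$. Let $\alpha^0,\dots,\alpha^p\ge0$ have sum $1$, with $\alpha^0\ge(\tau+\nu)/(1+\nu)$. Put $\tilde u=\alpha^0u+\sum_{i=1}^p\alpha^iU_iu$. Then*

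$$(1+\nu)\|u-\tilde u\|^2\le(1-\tau)\sum_{i=1}^p\alpha^i\|u-U_iu\|^2\le2\langle u-\tilde u,u-x^*\rangle. \tag{2.2}$$

*In particular, $\|\tilde u-x^*\|^2+\nu\|\tilde u-u\|^2\le\|u-x^*\|^2$.*

*Proof.* By the Cauchy–Schwarz inequality, $\|u-\tilde u\|^2\le(1-\alpha^0)\sum_{i\ge1}\alpha^i\|u-U_iu\|^2$. Since $(1+\nu)(1-\alpha^0)\le1-\tau$, the first inequality follows. The second follows from (2.1). Expanding $\|\tilde u-x^*\|^2$ gives the last assertion. □

Given $b_k\ge0$, call a set $\mathcal K$ of indices *sparse for* $(b_k)$ if it is finite, or if $\mathcal K=\{k_1<k_2<\cdots\}$ and $\sum_{k_i<k<k_{i+1}}b_k\to\infty$. The following is a variant of a lemma of Xu [19].

**Lemma 2.4.** *Let $W_k,\delta_k,b_k\ge0$, with $b_k\to0$ and $\sum b_k=\infty$. Let $\mathcal K$ be sparse for $(b_k)$, and let $C_0\ge1$. Suppose that, for large $k$,*

$$W_{k+1}\le(1-b_k)W_k+b_k\delta_k\quad(k\notin\mathcal K),\qquad W_{k+1}\le C_0(W_k+\delta_k)\quad(k\in\mathcal K).$$

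*Then $\limsup W_k\le2C_0\limsup\delta_k$.*

*Proof.* Let $\delta>\limsup\delta_k$. For large $k\notin\mathcal K$, we have $(W_{k+1}-\delta)_+\le(1-b_k)(W_k-\delta)_+$. This settles the case of finite $\mathcal K$.

Otherwise,

$$W_{k_{i+1}}\le\delta+\epsilon_iC_0(W_{k_i}+\delta)\quad\text{with }\epsilon_i\to0.$$

Hence $(W_{k_i})$ is bounded and $\limsup_iW_{k_i}\le\delta$. Finally, $W_k\le C_0(W_{k_i}+\delta)$ for $k_i<k\le k_{i+1}$ and large $i$. □

## 3. Main results

A *delay pattern* is a pair of integer sequences $(d_k)_{k\in\mathbb Z}$ and $(d'_k)_{k\in\mathbb Z}$ such that

$$0\le d_k\le N,\qquad -1\le d'_k\le N$$

for some integer $N\ge1$. The value $d'_k=-1$ allows alternating updates. The pattern is *conservative* if $k\mapsto k-d_k$ and $k\mapsto k-d'_k$ are bijections of $\mathbb Z$, so that every transmitted value is used exactly once. Constant delays are conservative.

**Algorithm 3.1.** Let $f_1:H_1\to H_1$ and $f_2:H_2\to H_2$, and let $t_k\in[0,1]$. Let $(\alpha_k^i)_{i=0}^p$ and $(\beta_k^j)_{j=0}^q$ be nonnegative weights, each family having sum $1$. Choose $z_k=(x_k,y_k)\in H$ arbitrarily for $-N\le k\le0$. For $k\ge0$, compute first $x_{k+1}$ and then $y_{k+1}$ from

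$$\begin{aligned}
r_k&=Ax_k-By_{k-d_k},&u_k&=x_k-\gamma_kA^*r_k,\\
s_k&=By_k-Ax_{k-d'_k},&v_k&=y_k-\gamma_kB^*s_k,
\end{aligned} \tag{3.1}$$

$$\begin{aligned}
x_{k+1}&=t_kf_1(x_k)+(1-t_k)\tilde u_k,&\tilde u_k&=\alpha_k^0u_k+\textstyle\sum_{i=1}^p\alpha_k^iU_iu_k,\\
y_{k+1}&=t_kf_2(y_k)+(1-t_k)\tilde v_k,&\tilde v_k&=\beta_k^0v_k+\textstyle\sum_{j=1}^q\beta_k^jT_jv_k.
\end{aligned} \tag{3.2}$$

Fix $\nu\in(0,1]$. For $\gamma>0$, put

$$g_1=\gamma\lambda_A,\qquad g_2=\gamma\lambda_B,\qquad m_i=1-(1-\nu)g_i.$$

For finitely supported real sequences $a,b$ on $\mathbb Z$, write $r_k=a_k-b_{k-d_k}$ and $s_k=b_k-a_{k-d'_k}$, and define

$$Q_\gamma(a,b)=\sum_{k\in\mathbb Z}\big[\psi_1(r_k,\Delta a_k)+\psi_2(s_k,\Delta b_k)\big],$$

where

$$\psi_i(r,e)=m_ir^2+2\nu re+\frac\nu{g_i}e^2=(1-g_i)r^2+\frac\nu{g_i}(e+g_ir)^2. \tag{3.3}$$

The first expression shows that $Q_\gamma$ is nonincreasing in $\gamma$. The second shows that it is nondecreasing in $\nu$. The *critical step size* of a conservative pattern is

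$$\gamma_c=\sup\{\gamma>0:\ Q_\gamma(a,b)\ge0\text{ for all }a,b\}.$$

For any other pattern, set $\gamma_c=0$. Thus $\gamma_c$ depends only on the pattern, $\nu$, $\lambda_A$ and $\lambda_B$.

For an arbitrary sequence $z=(x_k,y_k)_{k\in\mathbb Z}$ in $H$, define $r_k$, $s_k$ and $w_k=(u_k,v_k)$ by (3.1), and put

$$\begin{aligned}
J_k(z)&=\|w_k\|^2-\|z_{k+1}\|^2-\nu\|z_{k+1}-w_k\|^2,\\
E_k(z)&=\|\Delta z_k\|^2+\|r_k\|^2+\|s_k\|^2.
\end{aligned}$$

Here $\gamma_k=\gamma_0$ for $k<0$. Both quantities depend only on $z_{k-N},\dots,z_{k+1}$.

**Lemma 3.2.** *Suppose that one of the following holds:*

(a) *$\gamma_k\equiv\gamma\in(0,\gamma_c)$;*

(b) *all delays are zero and $\gamma_k\in(\varepsilon,2/(\lambda_A+\lambda_B)-\varepsilon)$ for some $\varepsilon>0$.*

*Then there is $\kappa>0$ such that every finitely supported $z$ satisfies*

$$\sum_{k\in\mathbb Z}\big(J_k(z)+\kappa E_k(z)\big)\le0. \tag{3.4}$$

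*Proof.* (a) Put $a_k=Ax_k$ and $b_k=By_k$. The contribution of the first block to $J_k$ is

$$\|x_k\|^2-\|x_{k+1}\|^2-2\gamma\langle a_k,r_k\rangle+(1-\nu)\gamma^2\|A^*r_k\|^2-2\nu\gamma\langle\Delta a_k,r_k\rangle-\nu\|\Delta x_k\|^2. \tag{3.5}$$

The second block is analogous. We have $2\langle a_k,r_k\rangle=\|a_k\|^2-\|b_{k-d_k}\|^2+\|r_k\|^2$, and similarly for $2\langle b_k,s_k\rangle$. Since $\gamma_c>0$, the pattern is conservative, so

$$2\sum_k\big(\langle a_k,r_k\rangle+\langle b_k,s_k\rangle\big)=\sum_k\big(\|r_k\|^2+\|s_k\|^2\big). \tag{3.6}$$

Choose $\bar\gamma>\gamma$ with $Q_{\bar\gamma}\ge0$. By summing over orthonormal coordinates, $Q_{\bar\gamma}$ extends to a nonnegative form on $H_3$-valued sequences. From (3.5), (3.6) and the definitions of $\lambda_A,\lambda_B$, we obtain

$$\begin{aligned}
-\frac1\gamma\sum_kJ_k\ge{}&Q_{\bar\gamma}(a,b)+\nu\Big(\frac1\gamma-\frac1{\bar\gamma}\Big)\sum_k\|\Delta z_k\|^2\\
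&+(1-\nu)(\bar\gamma-\gamma)\sum_k\big(\lambda_A\|r_k\|^2+\lambda_B\|s_k\|^2\big).
\end{aligned}$$

This proves (3.4) if $\nu<1$. If $\nu=1$, then $m_1=m_2=1$, and for $0<\epsilon\le1$,

$$Q_{\bar\gamma}\ge\epsilon Q_{\bar\gamma}\ge\frac\epsilon2\sum_k\big(\|r_k\|^2+\|s_k\|^2\big)-2\epsilon\max\{\lambda_A,\lambda_B\}\sum_k\|\Delta z_k\|^2.$$

A small $\epsilon$ again gives (3.4).

(b) Now $s_k=-r_k$, and

$$\|w_k\|^2\le\|z_k\|^2-\gamma_k\big(2-\gamma_k(\lambda_A+\lambda_B)\big)\|r_k\|^2.$$

Hence $\sum J_k\le-\epsilon\sum(\|r_k\|^2+\|z_{k+1}-w_k\|^2)$ for some $\epsilon>0$. Since $E_k\le C(\|r_k\|^2+\|z_{k+1}-w_k\|^2)$, (3.4) follows. □

**Theorem 3.3.** *Let $U_1,\dots,U_p$ be $\tau$-demicontractive and $T_1,\dots,T_q$ be $\mu$-demicontractive. Suppose that all $I-U_i$ and $I-T_j$ are demiclosed at the origin and that $\Gamma\ne\emptyset$. Fix a delay pattern and $\nu\in(0,1]$, and assume:*

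(i) *$f_1,f_2$ are contractions with a constant $\rho\in[0,1)$;*

(ii) *$t_k\to0$ and $\sum t_k=\infty$;*

(iii) *$\alpha_k^0\ge\dfrac{\tau+\nu}{1+\nu}$ and $\beta_k^0\ge\dfrac{\mu+\nu}{1+\nu}$ for large $k$;*

(iv) *$\liminf_k\alpha_k^i>0$ for $1\le i\le p$, and $\liminf_k\beta_k^j>0$ for $1\le j\le q$;*

(v) *the step sizes satisfy (a) or (b) of Lemma 3.2.*

*Then Algorithm 3.1 converges strongly to the unique $z^*=(x^*,y^*)\in\Gamma$ satisfying*

$$\big\langle\big((I-f_1)x^*,(I-f_2)y^*\big),z-z^*\big\rangle\ge0\qquad\text{for all }z\in\Gamma. \tag{3.7}$$

*The conclusion persists if, on a set $\mathcal K$ of steps that is sparse for $(t_k)$, the algorithm uses arbitrary delays within the same bounds in place of those of the pattern.*

*Proof.* Put $f(x,y)=(f_1(x),f_2(y))$. By Lemma 2.2, $\Gamma$ is closed and convex. Inequality (3.7) says that $z^*$ is the fixed point of the contraction $P_\Gamma f$, where $P_\Gamma$ is the metric projection. So $z^*$ exists and is unique.

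Set $c=z^*-f(z^*)$. Put $\bar z_k=z_k-z^*$ for $k\ge-N$, and $\bar z_k=0$ otherwise. Write $J_k=J_k(\bar z)$ and $E_k=E_k(\bar z)$, always computed with the fixed pattern. The rest of the argument has four steps.

**Step 1.** There are numbers $V_k$, $k\ge0$, with

$$\kappa\|\bar z_k\|^2\le V_k\le C\sum_{j=k-N}^k\|\bar z_j\|^2,\qquad V_{k+1}\le V_k-J_k-\kappa E_k. \tag{3.8}$$

Define

$$V_k=\sup_\xi\sum_{j\ge k}\big(J_j(\xi)+\kappa E_j(\xi)\big),$$

where $\xi$ runs over the finitely supported sequences that agree with $\bar z$ at $k-N,\dots,k$.

For the lower bound, take $\xi_j=0$ for $j>k$. Then $J_j(\xi)=(1-\nu)\|w_j(\xi)\|^2\ge0$ for $j\ge k$, and $E_k(\xi)\ge\|\bar z_k\|^2$.

For the upper bound, we may assume that $\xi_j=0$ for $j<k-N$, because these entries do not affect the sum. By (3.4), the sum is at most

$$-\sum_{j=k-N-1}^{k-1}\big(J_j(\xi)+\kappa E_j(\xi)\big).$$

This involves only $\bar z_{k-N},\dots,\bar z_k$, and is at most $C\sum_{j=k-N}^k\|\bar z_j\|^2$.

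Finally, let $\xi$ be admissible for $V_{k+1}$. Replacing $\xi_{k-N}$ by $\bar z_{k-N}$ leaves the terms with $j\ge k+1$ unchanged. The new sequence is admissible for $V_k$, and its $k$-th term is $J_k+\kappa E_k$. Taking the supremum proves (3.8).

**Step 2.** We derive a recursive inequality.

Let $k\notin\mathcal K$ be large. Put $w_k=(u_k,v_k)$, $\tilde w_k=(\tilde u_k,\tilde v_k)$ and $\hat t_k=t_k/(1-t_k)$. The function

$$\varphi(\xi)=\|w_k-z^*\|^2-\|\xi-z^*\|^2-\nu\|\xi-w_k\|^2$$

is concave on $H$. Lemma 2.3 gives $\varphi(\tilde w_k)\ge0$, and $Ax^*=By^*$ gives $\varphi(z_{k+1})=J_k$. Also, $\tilde w_k-z_{k+1}=\hat t_k(z_{k+1}-f(z_k))$. The gradient inequality for $\varphi$ at $z_{k+1}$ therefore yields

$$J_k\ge2\hat t_k\big\langle\bar z_{k+1}+\nu(z_{k+1}-w_k),\,z_{k+1}-f(z_k)\big\rangle.$$

The two factors differ from $\bar z_k$ and $z_k-f(z_k)$, respectively, by at most $C\sqrt{E_k}$. Moreover,

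$$\langle\bar z_k,z_k-f(z_k)\rangle\ge(1-\rho)\|\bar z_k\|^2+\langle c,\bar z_k\rangle,\qquad\|z_k-f(z_k)\|\le2\|\bar z_k\|+\|c\|.$$

By Young's inequality and $\hat t_k\to0$, for large $k\notin\mathcal K$,

$$\begin{aligned}
J_k&\ge2\hat t_k\big[(1-\rho)\|\bar z_k\|^2+\langle c,\bar z_k\rangle\big]-C\hat t_k\big[(1+\|\bar z_k\|)\sqrt{E_k}+E_k\big]\\
&\ge(1-\rho)\hat t_k\|\bar z_k\|^2+2\hat t_k\langle c,\bar z_k\rangle-\frac\kappa2E_k-C\hat t_k^2.
\end{aligned} \tag{3.9}$$

Put $\eta=\kappa/(2N+2)$. For $k\ge N$, define

$$D_k=\sum_{j=0}^NE_{k-j},\qquad W_k=V_k+\eta\sum_{j=1}^N(N+1-j)E_{k-j}.$$

Since $\|\Delta\bar z_j\|^2\le E_j$, (3.8) gives a constant $K$ such that

$$\sum_{j=k-N}^k\|\bar z_j\|^2\le KW_k,\qquad W_k\le K(\|\bar z_k\|^2+D_k). \tag{3.10}$$

We also have $W_{k+1}-W_k=V_{k+1}-V_k+\frac\kappa2E_k-\eta D_k$. Put $\sigma=(1-\rho)/K$. Combining (3.8)–(3.10) and using $\hat t_k\le\eta/2$, we get, for large $k\notin\mathcal K$,

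$$W_{k+1}\le(1-\sigma\hat t_k)W_k-\frac\eta2D_k-2\hat t_k\langle c,\bar z_k\rangle+C\hat t_k^2. \tag{3.11}$$

Now let $k\in\mathcal K$ be large. Whatever delays are used, Lemma 2.3, applied to the first block and then to the second, gives

$$\|\bar z_{k+1}\|\le C\Big(\max_{k-N\le j\le k}\|\bar z_j\|+t_k\Big).$$

Both $V_{k+1}$ and $E_k$ are at most $C\sum_{j=k-N}^{k+1}\|\bar z_j\|^2$. The remaining terms of $W_{k+1}$ have sum at most $W_k$. Hence, by (3.10),

$$W_{k+1}\le C(W_k+t_k^2). \tag{3.12}$$

**Step 3.** The sequence $(z_k)$ is bounded.

By (3.10), $2|\langle c,\bar z_k\rangle|\le\frac\sigma2W_k+C$. Thus (3.11) gives

$$W_{k+1}\le\Big(1-\frac\sigma2\hat t_k\Big)W_k+C\hat t_k$$

for large $k\notin\mathcal K$. This inequality, (3.12) and Lemma 2.4 with constant $\delta_k$ show that $(W_k)$ is bounded. Hence so is $(z_k)$.

**Step 4.** The sequence $(z_k)$ converges strongly to $z^*$.

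We use a subsequence argument of the kind introduced by Maingé [10]. For large $k\notin\mathcal K$ with $t_k>0$, put

$$\delta_k=\frac1\sigma\Big(-2\langle c,\bar z_k\rangle-\frac{\eta D_k}{2\hat t_k}+C\hat t_k\Big)_+,$$

with $C$ as in (3.11). For all other $k$, put $\delta_k=t_k^2$. By (3.10)–(3.12) and Lemma 2.4, it suffices to prove that $\delta_k\to0$.

Suppose that $\delta_k\ge\delta>0$ along a subsequence. All limits below are taken along it. We may assume that $k\notin\mathcal K$, $t_k>0$ and $z_k\rightharpoonup\hat z$. By Step 3, $D_k\le C\hat t_k\to0$. Hence $z_{k+1}-z_k\to0$, $w_k-z_k\to0$, and

$$Ax_k-By_k=r_k+B(y_{k-d_k}-y_k)\to0.$$

Since $\tilde w_k-z_{k+1}\to0$, we also have $\tilde w_k-w_k\to0$. The second inequality in (2.2) and condition (iv) give

$$u_k-U_iu_k\to0,\qquad v_k-T_jv_k\to0$$

for all $i,j$. Demiclosedness and the weak continuity of $A,B$ imply that $\hat z\in\Gamma$. By (3.7), $\lim\langle c,\bar z_k\rangle\ge0$. This contradicts $\delta_k\ge\delta$. □

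We next evaluate the critical step size. For $\frac12\le\nu\le1$, put

$$\gamma_*(\nu)=\frac2{\lambda_A+\lambda_B}.$$

For $0<\nu<\frac12$, let $\gamma_*(\nu)$ be the smallest positive root of

$$(1-\nu)\lambda_A\lambda_B(\lambda_A+\lambda_B)\gamma^2-\big[2\lambda_A\lambda_B+(1-\nu)(\lambda_A^2+\lambda_B^2)\big]\gamma+\lambda_A+\lambda_B=0. \tag{3.13}$$

The proof below shows that this root exists.

**Theorem 3.4.** *Let $\nu\in(0,1]$.*

(a) *For zero delays, $\gamma_c=2/(\lambda_A+\lambda_B)$.*

(b) *The infimum of $\gamma_c$ over all constant delays is $\gamma_*(\nu)$. It equals $2/(\lambda_A+\lambda_B)$ if and only if $\nu\ge\frac12$ or $\lambda_A=\lambda_B$.*

(c) *The infimum of $\gamma_c$ over all conservative patterns is $1/\max\{\lambda_A,\lambda_B\}$. The infimum over periodic conservative patterns is the same.*

(d) *For $\nu=1$, $d_k\equiv0$ and $d'_k\equiv-1$,*

$$\gamma_c=\min\Big\{\frac2{\lambda_A},\ \frac2{\lambda_B},\ \frac23\Big(\frac1{\lambda_A}+\frac1{\lambda_B}\Big)\Big\}. \tag{3.14}$$

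*Proof.* Extend $Q_\gamma$ to complex sequences as a Hermitian form. It is nonnegative on complex sequences exactly when it is so on real ones.

We shall use the following observation. If bounded sequences $a,b$ make the summands of $Q_\gamma$ periodic with negative mean, then $Q_\gamma$ takes a negative value. Indeed, truncating them to a long interval produces only a bounded contribution from the endpoints.

When $m_1,m_2>0$, put

$$G_i=\frac\nu{g_i}-\frac{\nu^2}{m_i}=\frac{\nu(1-g_i)}{g_im_i},\qquad n_i=\frac{1-m_i}{m_i},\qquad M=m_1+m_2.$$

Completing the square gives

$$\psi_i(r,e)=m_i\Big|r+\frac\nu{m_i}e\Big|^2+G_i|e|^2. \tag{3.15}$$

**Step 1.** We prove (a).

Put $g=g_1+g_2$. Since $s_k=-r_k$, (3.3) gives $Q_\gamma\ge0$ when $g\le2$. If $g>2$, take $a_k=g_1(-1)^k$ and $b_k=-g_2(-1)^k$. Every summand then equals $g(g-2)\big(\nu(g-2)-g\big)<0$.

**Step 2.** We prove (c).

If $g_1,g_2\le1$, then $Q_\gamma\ge0$ by (3.3). Suppose that $g_1>1$; the case $g_2>1$ is symmetric. By monotonicity in $\nu$, it suffices to find a negative value for $\nu=1$.

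Let $a_k=(-1)^k$. Let $b$ have period $2n$, with $n$ entries $1$ followed by $n$ entries $-1$. Divide $\mathbb Z$ into consecutive blocks of length $2n$. In every such block, each sequence takes each sign $n$ times. We can therefore choose $2n$-periodic delays that map each block bijectively onto the preceding one and satisfy

$$b_{k-d_k}=a_{k+1},\qquad a_{k-d'_k}=b_{k+1}.$$

By (3.15), the sum over a period is $8nG_1+8G_2$. Since $G_1<0$, this is negative for large $n$.

**Step 3.** We reduce constant delays $d,d'$ to a matrix inequality.

Assume that $m_1,m_2>0$. For $|\zeta|=1$, put

$$\omega=|\zeta-1|^2,\qquad R_i=1+\frac\nu{m_i}(\zeta-1).$$

A direct computation gives

$$|R_i|^2=1-\omega G_in_i. \tag{3.16}$$

We have $Q_\gamma\ge0$ if and only if, for every such $\zeta$, the form

$$\Phi_\zeta(X,Y)=m_1|R_1X-\zeta^{-d}Y|^2+m_2|R_2Y-\zeta^{-d'}X|^2+\omega\big(G_1|X|^2+G_2|Y|^2\big)$$

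is nonnegative on $\mathbb C^2$. Sufficiency follows from (3.15) and Parseval's identity. Necessity follows by taking $a_k=\zeta^kX$ and $b_k=\zeta^kY$.

By (3.16), the diagonal entries of $\Phi_\zeta$ are $M+\omega m_iG_i$. Its off-diagonal entries have modulus

$$|m_1R_1\zeta^{d+d'}+m_2\overline{R_2}|\le m_1|R_1|+m_2|R_2|.$$

We also have the identity

$$(m_1|R_1|+m_2|R_2|)^2=M(m_1|R_1|^2+m_2|R_2|^2)-m_1m_2(|R_1|-|R_2|)^2.$$

Consequently,

$$\det\Phi_\zeta\ge\omega M(G_1+G_2)+m_1m_2\big[(|R_1|-|R_2|)^2+\omega^2G_1G_2\big]. \tag{3.17}$$

Equality holds whenever $R_1R_2\zeta^{d+d'}$ is a positive real number.

**Step 4.** We prove (b).

First let $\nu\le\frac12$. On the interval of $\gamma$ where $m_1,m_2>0$, the sum $G_1+G_2$ decreases strictly from $+\infty$ to $-\infty$. It equals the polynomial in (3.13) multiplied by $\nu\gamma/(g_1g_2m_1m_2)$. Its unique zero is therefore the smallest positive root of (3.13).

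At $\gamma=2/(\lambda_A+\lambda_B)$, write $g_1=1+h$ and $g_2=1-h$. This $\gamma$ lies in the interval if $\nu=\frac12$ or $h=0$. Whenever it lies there,

$$G_1+G_2=\frac{2\nu(2\nu-1)h^2}{g_1g_2m_1m_2}.$$

Thus the zero equals $2/(\lambda_A+\lambda_B)$ if $\nu=\frac12$ or $\lambda_A=\lambda_B$, and is smaller otherwise. In all cases it is $\gamma_*(\nu)$.

Take $\gamma=\gamma_*(\nu)$, so that $G_1=-G_2$. Since $1/m_i=1+n_i$ and $1/g_i=(1-\nu)(1+1/n_i)$, this equality reads

$$(1-\nu)\Big(2+\frac1{n_1}+\frac1{n_2}\Big)=\nu(2+n_1+n_2).$$

Because $\nu\le1-\nu$, it follows that $1/n_1+1/n_2\le n_1+n_2$. By the Cauchy–Schwarz inequality and (3.16),

$$\begin{aligned}
(|R_1|+|R_2|)^2&\le(n_1+n_2)\Big(\frac{|R_1|^2}{n_1}+\frac{|R_2|^2}{n_2}\Big)\\
&=(n_1+n_2)\Big(\frac1{n_1}+\frac1{n_2}\Big)\le(n_1+n_2)^2.
\end{aligned}$$

On the other hand, $|R_1|^2-|R_2|^2=\omega G_2(n_1+n_2)$. Hence $\big||R_1|-|R_2|\big|\ge\omega|G_2|$, and (3.17) gives $\det\Phi_\zeta\ge0$. One diagonal entry is at least $M>0$, so $\Phi_\zeta\ge0$. Therefore $\gamma_c\ge\gamma_*(\nu)$ for all constant delays.

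Now take $\gamma$ slightly above $\gamma_*(\nu)$, so that $m_1,m_2>0$ and $G_1+G_2<0$. The right side of (3.17) is $\omega M(G_1+G_2)+O(\omega^2)$. It is thus negative on some closed arc near $1$ on which $R_1R_2\ne0$. If $d+d'$ is large, the argument of $R_1R_2\zeta^{d+d'}$ changes by more than $2\pi$ along this arc. At some point of the arc, equality holds in (3.17), and $\det\Phi_\zeta<0$. Hence $\gamma_c\le\gamma$ for these delays.

For $\nu>\frac12$, the lower bound follows from the case $\nu=\frac12$ by monotonicity. The upper bound follows from (a).

**Step 5.** We prove (d).

Here $m_i=1$, $R_i=\zeta$ and $G_i=1/g_i-1$. The diagonal entries of $\Phi_\zeta$ are $2+\omega G_i$, and

$$\det\Phi_\zeta=(2+\omega G_1)(2+\omega G_2)-|1+\zeta|^2=\omega\big[1+2(G_1+G_2)+\omega G_1G_2\big].$$

The diagonal entries are nonnegative for all $\omega\in[0,4]$ exactly when $g_1,g_2\le2$. In that case the bracket, which is affine in $\omega$, equals $(1+2G_1)(1+2G_2)\ge0$ at $\omega=4$. It is nonnegative at $\omega=0$ exactly when $1/g_1+1/g_2\ge\frac32$. This gives (3.14). □

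The next theorem shows that, for periodic patterns, $\gamma_c$ limits the algorithm itself and not only our proof.

**Theorem 3.5.** *Fix $\lambda_A,\lambda_B>0$, $\nu\in(0,1]$, $\tau\in[-\nu,1)$ and a periodic delay pattern. Let $\gamma_k\equiv\gamma>\gamma_c$; for a nonconservative pattern, this means any $\gamma>0$. Take*

$$H_1=H_2=\mathbb R^2,\quad H_3=\mathbb R,\quad A(\xi,h)=\sqrt{\lambda_A}\,\xi,\quad B(\xi,h)=\sqrt{\lambda_B}\,\xi,$$

$$p=q=1,\qquad f_1=f_2=0,\qquad\alpha_k^0=\beta_k^0=\frac{\tau+\nu}{1+\nu}.$$

*Then there are Lipschitz $\tau$-demicontractive mappings $U,T$ with $F(U)=F(T)=\{0\}$, an integer $k_0\ge2$, and initial data such that Algorithm 3.1 with $t_k=1/(k+k_0)$ satisfies $\|z_k\|\to\infty$. All hypotheses of Theorem 3.3 other than (v) hold.*

*Proof.* **Step 1.** We find periodic scalar sequences for which each block makes a positive contribution to $\sum J_k$.

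Let $L$ be a period of the pattern, and let $a,b$ be real $L$-periodic sequences. Consider

$$x_k=(a_k/\sqrt{\lambda_A},0),\qquad y_k=(b_k/\sqrt{\lambda_B},0).$$

Let $J_k^1,J_k^2$ be the contributions of the two blocks to $J_k$, and let $\mathcal J_1,\mathcal J_2$ be their sums over a period. All sums in this step are over a period.

Adding the same constant $c$ to $a$ and $b$ leaves $r,s,\Delta a,\Delta b$ unchanged. By (3.5), it changes $\mathcal J_1$ and $\mathcal J_2$ by

$$-2\gamma c\sum r_k\qquad\text{and}\qquad-2\gamma c\sum s_k. \tag{3.18}$$

Suppose first that the pattern is conservative. Choose a finitely supported pair with $Q_\gamma<0$, and repeat it with a sufficiently long period $L$. By (3.5) and (3.6), $\mathcal J_1+\mathcal J_2=-\gamma Q_\gamma>0$. After adding a small constant to $a$ alone, we may keep this sum positive and assume that $\sum r_k\ne0$. Conservativity gives $\sum s_k=-\sum r_k$. A suitable $c$ in (3.18) now makes $\mathcal J_1=\mathcal J_2>0$.

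Suppose next that the pattern is not conservative. Let $l_j$ and $l'_j$ count the residues $k$ modulo $L$ with $k-d_k\equiv j$ and $k-d'_k\equiv j$, respectively. Then $\sum l_j=\sum l'_j=L$, and these numbers are not all equal to $1$. Hence the linear functionals

$$\sum r_k=\sum a_j-\sum l_jb_j,\qquad\sum s_k=\sum b_j-\sum l'_ja_j$$

are independent. Choose $a,b$ so that both equal $-1$. A large $c$ in (3.18) makes $\mathcal J_1,\mathcal J_2>0$.

**Step 2.** We make the contributions positive at every index.

Choose a positive $L$-periodic sequence $h_k$ with

$$h_{k+1}^2-h_k^2=J_k^1-\mathcal J_1/L.$$

This is possible for every large $h_0$, and $\max_k|\Delta h_k|\to0$ as $h_0\to\infty$. Put $\hat x_k=(a_k/\sqrt{\lambda_A},h_k)$, define $\hat y_k$ in the same way, and obtain $\hat u_k,\hat v_k$ from (3.1). The second coordinate of $\hat u_k$ is $h_k$. Hence, for large $h_0$,

$$\|\hat u_k\|^2-\|\hat x_{k+1}\|^2-\nu\|\hat x_{k+1}-\hat u_k\|^2=\mathcal J_1/L-\nu(\Delta h_k)^2>0.$$

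Equivalently,

$$\|(1+\nu)\hat x_{k+1}-\nu\hat u_k\|<\|\hat u_k\|\qquad(k\in\mathbb Z). \tag{3.19}$$

The same holds for the second block.

**Step 3.** We construct the mappings.

For $R>1$, put $z_k=R^k(\hat x_k,\hat y_k)$, and define $u_k,v_k$ by (3.1). The sequence $R^{-k}u_k$ is periodic and tends to $\hat u_k$ as $R\to1$. By (3.19), if $R$ is close to $1$ and $k_0$ is large, there is $\vartheta<1$ such that

$$e_k:=\frac{1+\nu}{1-t_k}x_{k+1}-\nu u_k\quad\text{satisfies}\quad\|e_k\|\le\vartheta\|u_k\|\qquad(k\ge0).$$

The corresponding bound holds for the second block.

The second coordinate of $u_k$ is $R^kh_k$. Excluding countably many $R$, we may assume that the $u_k$ are pairwise distinct, and likewise the $v_k$. Since $u_{k+L}=R^Lu_k\ne0$,

$$\inf_{j\ne k}\frac{\|u_j-u_k\|}{\|u_j\|+\|u_k\|}>0.$$

Choose $0<\epsilon<1-\vartheta$ so that the closed balls with centers $u_k$ and radii $\epsilon\|u_k\|$ are disjoint. On the $k$-th ball, for $k\ge0$, define

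$$Sx=\Big(1-\frac{\|x-u_k\|}{\epsilon\|u_k\|}\Big)e_k,$$

and put $Sx=0$ elsewhere. Then $S$ is Lipschitz, $Su_k=e_k$, and $\|Sx\|\le\frac\vartheta{1-\epsilon}\|x\|$.

Set $U=(S-\tau I)/(1-\tau)$. Then $I-U=(I-S)/(1-\tau)$, so $F(U)=\{0\}$. The inequality $\|Sx\|\le\|x\|$ gives (2.1) for $U$. Demiclosedness follows from continuity in finite dimension. Finally,

$$(1-t_k)\big(\alpha_k^0u_k+(1-\alpha_k^0)Uu_k\big)=(1-t_k)\frac{\nu u_k+Su_k}{1+\nu}=x_{k+1}.$$

Construct $T$ in the same way. Started from $z_{-N},\dots,z_0$, the algorithm generates $(z_k)$, and $\|z_k\|\to\infty$. □

Combining Theorems 3.3 and 3.4 gives two explicit results.

**Corollary 3.6.** *Let the mappings and $\Gamma$ be as in Theorem 3.3, and assume (i), (ii) and (iv). Suppose that $\gamma_k\equiv\gamma$ and, for large $k$,*

$$\alpha_k^0\ge\frac{1+2\tau}3,\qquad\beta_k^0\ge\frac{1+2\mu}3,\qquad0<\gamma<\frac2{\lambda_A+\lambda_B}.$$

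*Then, for all eventually constant delays, Algorithm 3.1 converges strongly to the solution of (3.7).*

**Corollary 3.7.** *Let the mappings and $\Gamma$ be as in Theorem 3.3, and assume (i), (ii) and (iv). Suppose that $\alpha_k^0\ge(1+\tau)/2$ and $\beta_k^0\ge(1+\mu)/2$ for large $k$. Replace $Ax_k$ by $Ax_{k+1}$ in the third line of (1.2). The resulting method converges strongly to the solution of (3.7) for every positive constant step size below (3.14).*

*Remark* 3.8. These results compare with earlier work as follows.

(a) The conditions on $\alpha_k^0,\beta_k^0$ in (1.3) imply (iii) for some $\nu>0$. Hence [17, Theorem 3.3] is contained in the zero-delay case of Theorem 3.3. In that case, the passage from $\rho<1/\sqrt2$ to $\rho<1$ is available from general viscosity theory, such as [1]. What is new here is convergence with delays and the exact step-size bounds.

(b) In contrast with [9, 15], no parameter in Corollary 3.6 depends on the delays. If $\lambda_A\ne\lambda_B$ and $\tau=\mu\in[0,1)$, Theorems 3.4(b) and 3.5 show that the common weight bound $(1+2\tau)/3$ cannot be lowered.

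(c) Corollary 3.6 also handles irregular transmission times with an unknown finite bound. Suppose that at step $k$ the first block has received every $By_j$ with $j\le k-\ell_k$, where $(\ell_k)$ is a bounded sequence of nonnegative integers. It can store these values and use $d_k=\max_{0\le j\le k}\ell_j$, which is eventually constant. The second block does the same. By Theorem 3.5, always using the newest available value can cause divergence.

(d) Corollary 3.7 covers firmly quasi-nonexpansive mappings with $\alpha_k^0=\beta_k^0=0$. The bound (3.14) exceeds $2/(\lambda_A+\lambda_B)$, and it is between $4/3$ and $2$ times the bound used for the alternating method in [13]. Theorem 3.5 with $\nu=1$ and $\tau=-1$ shows that it is sharp for this class.

## 4. Numerical examples

We illustrate the bounds for $\lambda_A=4$, $\lambda_B=1$ and $\tau=\mu=0$. All values below come from explicit formulas.

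**Example 4.1.** Equation (3.13) becomes $20(1-\nu)\gamma^2-(25-17\nu)\gamma+5=0$. Table 1 lists the resulting thresholds.

Table 1: The best step-size bound valid for all constant delays.

| $\nu$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|
| Lower bound on $\alpha_k^0,\beta_k^0$ | $1/11$ | $1/6$ | $3/13$ | $2/7$ | $1/3$ | $1/2$ |
| $\gamma_*(\nu)$ | $0.2716$ | $0.2967$ | $0.3260$ | $0.3603$ | $0.4$ | $0.4$ |

The bound for all conservative patterns is $0.25$. The bound for the alternating method with $\nu=1$ is $0.5$.

**Example 4.2.** Let $H_1=H_2=H_3=\mathbb R$, $Ax=2x$, $By=y$, $U=-I$, $T=I$ and $f_1=f_2=0$. Take $t_k=1/(k+2)$, $\gamma=3/8$, $\alpha_k^0=1/20$ and $\beta_k^0=1/2$. These data satisfy the hypotheses of [17].

With $d_k\equiv1$, $d'_k\equiv0$, $a_k=Ax_k$ and $b_k=By_k$, Algorithm 3.1 reads

$$a_{k+1}=(1-t_k)\Big(\frac9{20}a_k-\frac{27}{20}b_{k-1}\Big),\qquad b_{k+1}=(1-t_k)\Big(\frac58b_k+\frac38a_k\Big).$$

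The limiting recursion has characteristic polynomial

$$\zeta\Big(\zeta-\frac9{20}\Big)\Big(\zeta-\frac58\Big)+\frac{81}{160}.$$

This polynomial has a root in $(-\frac12,0)$, so the product of its other two roots exceeds $81/80$. A delay of one step therefore makes the limiting recursion unstable. If $\alpha_k^0$ is raised to $1/3$, Corollary 3.6 gives convergence to $(0,0)$ with the same $\gamma$ for all constant delays.

## 5. Conclusion

We have extended the strong convergence theorem of [17] to bounded conservative delays with constant step sizes, allowing sparse exceptional steps. For every periodic pattern, the critical step size separates convergence on all problems from divergence on some problem. With the weights of Corollary 3.6, constant delays of any length require no reduction of the step size.

Our sharpness statements concern the whole class of demicontractive mappings and of operators with given norms. Particular problems may admit larger steps. We have not treated unbounded delays or the endpoint $\gamma=\gamma_c$.
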